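# The Price of Independent Transitions: Tight Complexity of Actor-Critic below the Approximation Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun and Yin showed that alternating SGD solves nested problems at the rate of ordinary SGD. For actor-critic with i.i.d. transitions, their bound is $O(K^{-1/2})$ plus a term that measures the error of the linear critic. This paper determines what it costs to remove that term. For every fixed positive error level, any algorithm that uses their samples needs $\Omega(\epsilon^{-7/2})$ of them to reach $\mathbb E\|\nabla F\|^2\le\epsilon$. This holds under all of their regularity conditions, with two actions, known rewards and a known policy class. We also give an alternating method that needs $O(\epsilon^{-7/2}\log^2(1/\epsilon))$ samples, with no approximation term and no dependence on the dimension. The optimal exponent is therefore $7/2$. Since $O(\epsilon^{-2})$ rollouts suffice, i.i.d. sampling makes the problem polynomially harder than trajectory sampling.

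## 1 Introduction

Many learning problems are nested: the gradient of the objective depends on the solution of a second stochastic problem. Chen, Sun and Yin [1] analyzed ALSET, which alternates SGD steps on the two levels. Using the smoothness of the lower-level solution, they proved that $O(\epsilon^{-2})$ samples give a point with $\mathbb E\|\nabla F\|^2\le\epsilon$. For their bilevel, min-max and compositional problems, this is the usual rate of SGD.

Their last application is different. In actor-critic, the upper level is a policy $\pi_\theta$ and the lower level is a linear value estimate. Each iteration draws two independent transitions, one from the stationary distribution and one from the discounted visitation distribution. Theorem 2 of [1] reads

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\theta_k)\|^2=O\big(K^{-1/2}\big)+\epsilon_{\rm app},\tag{1}
$$

where $\epsilon_{\rm app}$ is the approximation error of the critic. Thus the SGD rate is guaranteed only down to a floor.

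One might expect a better algorithm to remove the floor at no cost. This is possible along a Markovian trajectory [3], and i.i.d. sampling is usually regarded as the easier setting. However, independent transitions carry no record of which reward followed which action. An accurate critic restores this link. With an inaccurate critic, it is unclear whether any dimension-free rate is possible.

The **main goal** of this paper is to find the best floor-free guarantee that any algorithm can obtain from the samples used in (1).

### 1.1 Main results

**C1)** We prove that $\Omega(B^5\epsilon^{-7/2})$ independent transitions are necessary for small $\epsilon$, on instances where the critic error is $O(B)$ at every state (Theorem 1). The bound covers all adaptive randomized algorithms.

**C2)** We give an alternating method with sample complexity $O(\epsilon^{-7/2}\log^2(1/\epsilon))$ for every smooth policy class (Theorem 2). Hence the minimax rate with $N$ transitions is $N^{-2/7}$, up to logarithms.

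**C3)** We derive limits on improving (1). At the rate $K^{-1/2}$, the floor cannot be a power of the critic error larger than $10/3$, and the error cannot be measured under the stationary distribution alone (Proposition 1). To restore the complexity $O(\epsilon^{-2})$ without a floor, segments of $\Theta(\log(1/\epsilon))$ consecutive transitions are necessary and sufficient (Proposition 2).

### 1.2 Other related works

**Actor-critic methods.** Olshevsky and Gharesifard [2] use the same sampling model as [1]. They improve the dependence on the critic's conditioning and obtain a floor that is quadratic in the critic error. Wang et al. [3] remove the floor for average-reward problems with a nondegenerate Fisher matrix. They use compatible features [4] and multi-step TD of logarithmic length along a trajectory. Search in parameter space needs no critic, but its guarantee grows with the parameter dimension $D$ [5]. Table 1 compares these results.

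| Result | Data | Samples | Floor |
|---|---|---|---|
| [1], [2] | independent transitions | $O(\epsilon^{-2})$ | yes |
| [3] | one trajectory | $\widetilde O(\epsilon^{-2})$ | no |
| [5] | noisy returns | $O(D^2\epsilon^{-3})$ | no |
| **Theorem 1** | independent transitions | $\Omega(\epsilon^{-7/2})$ | no |
| **Theorem 2** | independent transitions | $\widetilde O(\epsilon^{-7/2})$ | no |

*Table 1: Samples needed for squared gradient norm $\epsilon$, each under its own assumptions.*

**Lower bounds for stationary points.** The standard constructions are the chains of [6, 7]. Paczolay et al. [8] transfer them to policy optimization with black-box score feedback. In our normalization, they obtain $\Omega(\epsilon^{-2})$ and $\Omega(\epsilon^{-3/2})$ for two feedback models. Our algorithms see the states and know the whole policy class, and our objective is bounded on all of $\mathbb R^D$. We keep the idea of hiding many directions, but use a periodic construction. The cost of learning one direction is the quadratic dimension dependence familiar from bandit optimization [9, 10].

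**Transitions versus trajectories.** Foster et al. [11] and Jia et al. [12] use large, randomly labelled state spaces to prevent a learner from joining transitions together. We borrow this device. Their lower bounds concern offline data and distribution shift, while our data are on-policy and adaptively collected.

**Organization.** Section 2 presents the lower bound and Section 3 the matching method. Section 4 returns to (1). The appendices contain complete proofs.

## 2 Lower Bound for Independent Transitions

### 2.1 Preliminaries

Consider a finite MDP with kernel $P$, reward $r(s,a,s')$, discount $\gamma\in(0,1)$ and initial distribution $\eta$. For $\theta\in\mathbb R^D$, let $V_\theta$ and $Q_\theta$ be the value functions of $\pi_\theta$, and let $F(\theta):=\mathbb E_{s\sim\eta}V_\theta(s)$. Write $\psi_\theta(s,a):=\nabla\log\pi_\theta(a|s)$ for the score, $\mu_\theta$ for the stationary distribution, and

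$$
d_\theta(s):=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P(s_k=s),\qquad \nu_\theta(s,a):=d_\theta(s)\pi_\theta(a|s).
$$

Norms are Euclidean for vectors and spectral for matrices. The $C^2$ norm of $f$ is the largest of $\sup|f|$, $\sup\|\nabla f\|$ and $\sup\|\nabla^2f\|$.

**Assumption 1 (Smooth policies).** We have $|r|\le1$, $\pi_\theta>0$ and $\|\psi_\theta\|\le1$. Each $\psi_\theta(s,a)$ is $1$-Lipschitz in $\theta$.

For features $\phi(s)$, let $A_\theta:=\mathbb E[\phi(s)(\gamma\phi(s')-\phi(s))^\top]$ and $y^*(\theta):=-A_\theta^{-1}\mathbb E[r\phi(s)]$. Both expectations are over a transition started from $\mu_\theta$.

**Assumption 2 (Regular critic).** For all $\theta$:

1. $\|\phi(s)\|\le1$, and $y^\top A_\theta y\le-(1-\gamma)\|y\|^2$ for all $y$.
2. The chain is irreducible and aperiodic. It mixes geometrically, uniformly in $\theta$ and the initial state.
3. The gradient and Hessian of each $\mu_\theta(s)$ have norm at most $1$.
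4. The first two derivatives of $y^*$ have norm at most $1/(1-\gamma)$.

These assumptions imply all the conditions of [1, Appendix D], including the smoothness of the critic solution. Define

$$
\epsilon_{\rm app}:=\sup_\theta\big\|V_\theta-\phi^\top y^*(\theta)\big\|_{L^2(\mu_\theta)},\qquad
\epsilon_\infty:=\sup_{\theta,s}\big|V_\theta(s)-\phi(s)^\top y^*(\theta)\big|.
$$

The first quantity is the one in (1), and $\epsilon_{\rm app}\le\epsilon_\infty$.

**Sampling model.** In one call to the *$n$-step sampler*, the algorithm chooses any $\theta\in\mathbb R^D$ and one of $\mu_\theta,d_\theta$. It receives a fresh segment $(s_0,a_0,r_0,\ldots,s_n)$, started from that distribution and generated by $\pi_\theta$. The model of [1] is $n=1$.

The algorithm may be adaptive, randomized and computationally unbounded, and it may output any $\hat\theta\in\mathbb R^D$. It knows everything except $P$. Averages as in (1) are covered by returning a uniformly random iterate.

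### 2.2 Main results: The exponent $7/2$ is necessary

**Theorem 1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$, $n\ge1$, $B\in(0,1]$ and

$$
0<\epsilon\le \frac{c\,\gamma^{4n+2}B^2}{\log(2/B)}.
$$

There is a family of two-action MDPs that differ only in $P$, satisfy Assumptions 1 and 2, and have $\epsilon_\infty\le2B/(1-\gamma)$. Their mixing constants depend only on $n$. Every algorithm that makes at most

$$
c\,\gamma^{14n+7}\,B^5\,\epsilon^{-7/2}\tag{2}
$$

calls to the $n$-step sampler has $\mathbb E\|\nabla F(\hat\theta)\|^2>\epsilon$ on some member of the family.

**Discussion of Theorem 1.** Fix $\gamma,n,B$, and let $T\asymp\epsilon^{-1/2}$. The instance hides $T$ sign vectors of length $m=T^2$. Each affects the reward with amplitude $1/T$, so learning one costs about $m^2T^2=T^6$ samples. A policy gives useful information about at most two vectors at a time, but every stationary point identifies a quarter of them. The total is $T^7$. Both $D$ and the logarithm of the number of states are $O(\epsilon^{-3/2})$.

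### 2.3 Proof sketch

We first build a function that is hard to optimize from noisy values. We then realize it in an MDP whose independent segments reveal nothing beyond such values.

Let $T\ge3$ be odd, and set $m:=T^2$, $\delta:=1/25$ and $\tau:=\delta/96$. For $u\in\{\pm1\}^m$ and $v\in\mathbb R^m$, define

$$
e(v):=\frac1m\sum_{k}\cos(\sqrt m\,v_k),\quad
p_u(v):=\frac1m\sum_ku_k\sin(\sqrt m\,v_k),\quad
q_u(v):=\frac1m\sum_ku_k\sin(2\sqrt m\,v_k).
$$

Expanding the square gives

$$
\|\nabla(e+p_u)(v)\|^2=1-q_u(v).\tag{3}
$$

Thus every critical point of $e+p_u$, including each saddle, reveals $u$. We draw the hidden vectors from a code with short lists.

**Lemma 1 (Short lists).** Let $c_1:=\tau^4/32$ and $\Lambda_0:=4/\tau^2$. For all sufficiently large $T$, there is $\mathcal C\subset\{\pm1\}^m$ with $|\mathcal C|\ge e^{c_1m}$ such that

$$
\mathcal L(v):=\{u\in\mathcal C:\ |p_u(v)|\ge\tau\ \text{ or }\ |q_u(v)|\ge\tau\}
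$$

has at most $\Lambda_0$ elements for every $v$.

Fix smooth functions $\chi,\Gamma:\mathbb R\to[0,1]$ with $|\chi'|,|\Gamma'|\le3$, such that:

- $\chi=1$ on $[-\frac12,\frac12]$ and $\chi=0$ outside $(-1,1)$;
- $\Gamma=0$ on $(-\infty,\frac14]$ and $\Gamma=1$ on $[\frac34,\infty)$.

With $\bar\chi:=\int\chi\le2$, put

$$
\chi_j(t):=\sum_{l\in\mathbb Z}\chi(t-j-lT),\qquad
\omega_j(t):=\int_0^t\Big(\chi_j-\frac{\bar\chi}T\Big),\qquad
S(p):=p-p\,\chi\Big(\frac p{2\tau}\Big).
$$

At every $t$, some $\chi_j(t)$ with $j\in[T]$ equals $1$, and all but two of the $\chi_j$ vanish together with their derivatives. Each $\omega_j$ is $T$-periodic, with $|\omega_j|\le2$. Also, $S=0$ on $[-\tau,\tau]$ and $|p-S(p)|\le2\tau$.

The parameter $\theta=(t,v_1,\ldots,v_T)$ consists of a clock $t$ and $T$ blocks in $\mathbb R^m$. For $U=(u_1,\ldots,u_T)\in\mathcal C^T$, define

$$
\begin{aligned}
R_{j,u}(\theta)&:=\big(1-\chi_j(t)^2\big)S(p_u(v_j))+\delta\,\omega_j(t)\,\Gamma(q_u(v_j)),\\
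H_U(\theta)&:=\frac1T\sum_{j=1}^T\Big[e(v_j)+\chi_j(t)^2p_{u_j}(v_j)+R_{j,u_j}(\theta)\Big].
\end{aligned}\tag{4}
$$

If $u\notin\mathcal L(v_j)$, then $R_{j,u}$ vanishes near $\theta$. The clock selects the blocks whose linear signal is visible. Once a selected block is solved, the term containing $\omega_j$ pushes the clock forward. That push can be balanced only when many blocks are solved.

**Lemma 2 (Stationary points identify many blocks).** If $\|\nabla H_U(\theta)\|\le1/(100T)$, then $u_j\in\mathcal L(v_j)$ for at least $T/4$ indices $j$.

A *sign query* at $\theta$ returns a fresh $Y\in\{\pm1\}$ with mean $\kappa H_U(\theta)$.

**Lemma 3 (Hardness from values).** There are absolute constants $c_2,C_2>0$ such that the following holds. Let $B\in(0,1]$, $0<\kappa\le B/6$ and $T^2\ge C_2\log(2/B)$, and draw $U$ uniformly from $\mathcal C^T$. An algorithm with at most $c_2T^7/B^2$ sign queries finds a point with $\|\nabla H_U\|\le1/(100T)$ with probability at most $1/4$.

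The policy class must not depend on $U$. The next lemma moves all dependence on $U$ into a coupling of two known distributions.

**Lemma 4 (Hidden coupling).** There are an absolute constant $\Lambda\ge1$ and finite families $(f_x)_{x\in\mathcal X}$ and $(g_z)_{z\in\mathcal Z}$ of functions with $C^2$ norm at most $\Lambda$. For each $U$, there is a law $\mathbb P_U$ of $(x,z,w)\in\mathcal X\times\mathcal Z\times\{\pm1\}$ such that

$$
\mathbb E_U[w\,f_x(\theta)\,g_z(\theta)]=\tfrac14H_U(\theta).
$$

The two families, the marginal law of $x$, and the marginal law of $z$ do not depend on $U$. Both marginals have full support.

In the MDP, an episode visits $x$, later visits $z$, and finally pays a reward. Randomly labelled states separate these three events.

**Lemma 5 (Embedding).** Fix $n,N\ge1$, $B\in(0,1]$ and $\zeta\in(0,\frac12]$, and set $\kappa:=B/(64\Lambda^2)$. There are two-action MDPs, indexed by $U$ and a labelling, with these properties.

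- **(a)** They differ only in $P$ and satisfy Assumptions 1 and 2, with mixing constants depending only on $n$. Moreover, $\epsilon_\infty\le2B/(1-\gamma)$, and $\epsilon_{\rm app}\to0$ uniformly as $\zeta\to0$.
- **(b)** $F=\lambda\kappa H_U$ for a known constant $\lambda\ge\gamma^{2n+1}$.
- **(c)** Under a uniformly random labelling, $N$ adaptive calls to the $n$-step sampler can be simulated with $N$ sign queries. The simulator does not know $U$, and its total variation error is at most $1/4$.

## 3 A Matching Alternating Method

This section uses only Assumption 1 and single transitions from $d_\theta$. Let $\bar Q:=1/(1-\gamma)$ and $J:=(1-\gamma)F$. The reward of a transition from $d_\theta$ has mean $J(\theta)$, and the policy gradient theorem [4] states that

$$
\nabla J(\theta)=\mathbb E_{\nu_\theta}[Q_\theta\psi_\theta].\tag{5}
$$

We keep the alternating structure of ALSET and replace its TD step. The new critic is trained so that the gradient it predicts through (5) agrees with measurements at perturbed policies.

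### 3.1 Main results: The exponent $7/2$ is sufficient

For $\epsilon\in(0,\frac12]$, set

$$
\ell:=\lceil\log_2(1/\epsilon)\rceil,\quad
\sigma^2:=\frac{\epsilon}{\ell+1},\quad
\beta:=\epsilon\sigma^2,\quad
M:=\Big\lceil\frac1{\beta\sqrt\epsilon}\Big\rceil,\quad
K:=\Big\lceil\frac1\epsilon\Big\rceil,\quad
L:=6\bar Q^2.
$$

**Nested subspaces at $\theta$.** We build $\mathcal W_0\supseteq\cdots\supseteq\mathcal W_{\ell+1}=\{0\}$, with orthogonal projectors $\Pi_l$.

Let $\mathcal W_0$ be the span of the scores of $2^\ell$ samples from $\nu_\theta$. For $l=0,\ldots,\ell-1$, repeat the following independently $2^{\ell-l-1}$ times:

1. Draw $\xi\sim N(0,\Pi_l)$ and set $\theta':=\theta+\sigma\xi$.
2. Draw $(s,a)\sim\frac12(\nu_\theta+\nu_{\theta'})$.
3. Record $\Pi_l\psi_\theta(s,a)$ and $\Pi_l\psi_{\theta'}(s,a)$.

Let $\mathcal W_{l+1}$ be the span of the vectors recorded at level $l$. The whole construction uses at most $4/\epsilon$ samples.

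**Probe at $\theta$.** Independently for $l=0,\ldots,\ell$, draw a fresh $\xi_l\sim N(0,\Pi_l)$ and observe the reward $r_l$ of a transition under $\theta+\sigma\xi_l$. Return

$$
\widehat\nabla:=\frac1\sigma\sum_{l=0}^{\ell}r_l\,(\Pi_l-\Pi_{l+1})\,\xi_l.\tag{6}
$$

Each term is a projected one-point gradient estimate [13, 14].

> **Algorithm 1: Alternating ascent with a probed critic**
>
> Initialize any $\theta_0$ and $\widehat Q\equiv0$. For $k=0,\ldots,K-1$:
>
> 1. Build the nested subspaces at $\theta_k$.
> 2. For $i=0,\ldots,M-1$:
>    - Draw a probe $\widehat\nabla$ at $\theta_k$ and, independently, $(s,a)\sim\nu_{\theta_k}$.
>    - Set $h_{k,i}:=\widehat Q(s,a)\psi_{\theta_k}(s,a)$.
>    - Update $\widehat Q(\cdot)\leftarrow\operatorname{clip}_{[-\bar Q,\bar Q]}\big(\widehat Q(\cdot)+\beta\langle\psi_{\theta_k}(\cdot),\widehat\nabla-h_{k,i}\rangle\big)$.
> 3. Set $G_k:=\frac1M\sum_ih_{k,i}$ and $\theta_{k+1}:=\theta_k+G_k/L$.
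>
> Return $\hat\theta$ uniformly from $\theta_0,\ldots,\theta_{K-1}$.

The critic can be evaluated at any pair by replaying its stored updates, so no enumeration of states is needed.

**Theorem 2 (Upper bound).** Under Assumption 1, Algorithm 1 uses $O(\epsilon^{-7/2}\log^2(1/\epsilon))$ independent transitions and satisfies
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\epsilon,$$
where $C$ depends only on $\gamma$.

Running the method with accuracy $\epsilon/C$ matches Theorem 1 up to the factor $\log^2(1/\epsilon)$, for every fixed $B$ and $\gamma$.

### 3.2 Proof sketch

Here and in Appendix B, $C$ denotes constants that depend only on $\gamma$.

Perturbations in $\mathcal W_0$ can have nearly constant length, which keeps the variance low but creates a large bias. Almost all of this bias lies in $\mathcal W_1$, where (6) uses the next, shorter perturbation instead. The same holds at every level. This is a recursive use of Maurey's sampling argument [15].

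**Lemma 6 (Bias and variance of the probe).** Let $\mathcal W$ denote the subspaces, and let $\Delta:=\mathbb E[\widehat\nabla\mid\mathcal W]-\nabla J(\theta)$. Then

$$
\mathbb E\|\Delta\|^2\le C\epsilon,\qquad
\mathbb E\big[\langle y,\widehat\nabla\rangle^2\mid\mathcal W\big]\le\frac{2\bar Q^2}{\sigma^2}\quad\text{for all }\|y\|\le1.
$$

Let $\widehat Q_{k,i}$ be the critic before inner step $(k,i)$. Its gradient error is
$$b_{k,i}:=\mathbb E_{\nu_{\theta_k}}\big[(Q_{\theta_k}-\widehat Q_{k,i})\psi_{\theta_k}\big].$$

**Lemma 7 (Error of the critic).** The iterates satisfy

$$
\frac1{KM}\sum_{k,i}\mathbb E\|b_{k,i}\|^2\le C\epsilon+\frac{C\sqrt\epsilon}K\sum_k\mathbb E\|G_k\|.
$$

As in [1, 2], the last term is absorbed by the progress of the actor.

## 4 Applications to Single-Timescale Actor-Critic

Fix $\gamma$. Constants in this section may depend on $\gamma$ and on the constants in the assumptions, but not otherwise on the instance.

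**Proposition 1 (Limits on the floor).** Under Assumptions 1 and 2, no algorithm with $N$ independent transitions satisfies either of the following for all $N$ and all instances:

- **(a)** $\mathbb E\|\nabla F(\hat\theta)\|^2\le C(N^{-1/2}+\epsilon_\infty^{\,p})$, where $p>10/3$.
- **(b)** $\mathbb E\|\nabla F(\hat\theta)\|^2\le CN^{-1/2}+\varphi(\epsilon_{\rm app})$, where $\varphi$ is continuous at $0$ and $\varphi(0)=0$.

Part (b) shows that (1) needs a qualification if its constants are to be uniform. In [1, Appendix D.3], the term $I_2$ is an expectation under $d_\theta$, but it is bounded by an error defined under $\mu_\theta$. That step is repaired by using $\epsilon_\infty$, or by measuring the error under the actor's distribution as in [2]. Changing the algorithm cannot repair it.

**Proposition 2 (Value of consecutive transitions).**

- **(a)** Under Assumption 1, $O(\epsilon^{-2})$ calls to the $n$-step sampler give $\mathbb E\|\nabla F\|^2\le\epsilon$ for some $n=O(\log(1/\epsilon))$. Any such guarantee requires $n=\Omega(\log(1/\epsilon))$.
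- **(b)** On the instances of Theorem 1 with $n=1$, one Markovian trajectory of expected length $O(\epsilon^{-2})$ suffices.

**Both sides of Theorems 1 and 2.** The theorems identify the accuracy exponent in the sampling model of [1]. They show that smoothness of the lower-level solution does not preserve the SGD rate once the critic is misspecified.

Two gaps remain. One is the factor $\log^2(1/\epsilon)$. The other is the dependence on the critic error, since we do not claim that $B^5$, or the resulting power $10/3$, is optimal. The lower bound also relies on a large state space and on sampling with policies from the given class. It does not cover a simulator that can restart from a chosen state.

## A Proof for the lower bound

### A.1 Proof of Lemma 1

Draw $\lfloor e^{\tau^4m/16}\rfloor$ independent uniform sign vectors. By Hoeffding's inequality, a given pair has $|\langle u,u'\rangle|>\tau^2m/2$ with probability at most $2e^{-\tau^4m/8}$. A union bound gives a realization $\mathcal C$ with no such pair. Its size is at least $e^{c_1m}$ for large $m$.

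We now use the standard argument behind the Johnson bound. Let $y\in[-1,1]^m$, and suppose that $k\ge1$ codewords satisfy $|\langle u,y\rangle|\ge\tau m$. Summing them with suitable signs and applying Cauchy–Schwarz gives

$$
(k\tau m)^2\le m\Big\|\sum\pm u\Big\|^2\le m\Big(km+\frac{k^2\tau^2m}2\Big).
$$

Hence $k\le2/\tau^2$. Apply this to $y=\sin(\sqrt m\,v)$ and $y=\sin(2\sqrt m\,v)$, taken coordinatewise. ∎

### A.2 Proof of Lemma 2

Abbreviate $p_j:=p_{u_j}(v_j)$ and $q_j:=q_{u_j}(v_j)$. The hypothesis is $T\|\nabla H_U\|\le\delta/4$. Choose $j$ with $\chi_j(t)=1$. Then

$$
T\nabla_{v_j}H_U=\nabla(e+p_{u_j})(v_j)+\delta\,\omega_j(t)\,\Gamma'(q_j)\,\nabla q_{u_j}(v_j).
$$

Since $\|\nabla q_u\|\le2$, the second term has norm at most $12\delta$. By (3),
$$\sqrt{1-q_j}\le12\delta+\delta/4<1/2.$$
Thus $q_j>3/4$ and $\Gamma(q_j)=1$.

Differentiating in the clock gives

$$
\begin{aligned}
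T\partial_tH_U
&=\sum_i2\chi_i\chi_i'\,\big(p_i-S(p_i)\big)+\delta\sum_i\Big(\chi_i-\frac{\bar\chi}T\Big)\Gamma(q_i)\\
&\ge-24\tau+\delta-\frac{2\delta}T\sum_i\Gamma(q_i).
\end{aligned}
$$

Here the first sum has at most two nonzero terms, each of size at most $12\tau$. The left side is at most $\delta/4$, and $24\tau=\delta/4$. Therefore $\sum_i\Gamma(q_i)\ge T/4$. At least $T/4$ indices have $\Gamma(q_i)>0$, and each of them has $q_i>1/4>\tau$. ∎

### A.3 Proof of Lemma 3

We use the classical principle that a good sequential predictor limits the information in a transcript. Our predictor receives a short advice string that handles the nonlinear terms of (4).

Fix the internal randomness of the algorithm, and assume that it makes exactly $N\ge1$ queries. Each query $\theta^i$ is then a function of $Y_1,\ldots,Y_{i-1}$. Denote the output by $\theta^{N+1}$.

**Linear part.** View $U$ as a vector in $\mathbb R^{Tm}$, and write

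$$
H_U(\theta)=\frac1T\sum_je(v_j)+\frac1T\sum_jR_{j,u_j}(\theta)+\langle a(\theta),U\rangle.
$$

The entries of $a(\theta)$ are $\chi_j(t)^2\sin(\sqrt m\,v_{jk})/(Tm)$. Hence $\|a(\theta)\|^2\le2/(T^2m)$ and $\|a(\theta)\|_1\le2/T$.

**Advice.** An advice string $\alpha$ assigns to each $j\in[T]$ either a blank or a pair consisting of a time $i_j\in[N+1]$ and a rank in $[\Lambda_0]$. There are at most $(\Lambda_0(N+2))^T$ such strings.

Fix an ordering of $\mathcal C$. A pair designates the codeword $\hat u_j$ of that rank in $\mathcal L(v_j^{i_j})$. If no such codeword exists, the pair is treated as a blank. Define

$$
h_i^\alpha:=\frac1T\sum_je(v_j^i)+\frac1T\sum_{j\text{ not blank},\ i_j\le i}R_{j,\hat u_j}(\theta^i).
$$

This quantity depends only on $\alpha$ and $Y_1,\ldots,Y_{i-1}$.

The *true advice* $\alpha(U,Y)$ records the first $i\le N+1$ with $u_j\in\mathcal L(v_j^i)$, together with the rank of $u_j$. It is blank if there is no such $i$. Before that time, $R_{j,u_j}(\theta^i)=0$. Under the true advice, therefore,

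$$
H_U(\theta^i)=h_i^\alpha+\langle a(\theta^i),U\rangle\qquad\text{for all }i\le N.\tag{7}
$$

**Prediction.** For any advice $\alpha$ and any $W\in[-1,1]^{Tm}$, let

$$
\mathrm{loss}_i(W):=-\log\frac{1+\kappa Y_i\big(h_i^\alpha+\langle a(\theta^i),W\rangle\big)}2.
$$

We have $|h_i^\alpha+\langle a,W\rangle|\le2+2\delta+2/T\le3$ and $\kappa\le1/6$. So this loss is well defined and convex, and its gradient has norm at most $G:=2\sqrt2\,\kappa/(T\sqrt m)$.

Run projected online gradient descent [16] on the cube, from $W_1=0$ with stepsize $\rho:=\sqrt{Tm}/(G\sqrt N)$. Telescoping $\|W_i-U\|^2$ gives, for every sequence $Y$,

$$
\sum_{i\le N}\big(\mathrm{loss}_i(W_i)-\mathrm{loss}_i(U)\big)\le\frac{Tm}{2\rho}+\frac{\rho NG^2}2\le3\kappa\sqrt{N/T}=:\mathcal R.
$$

Since $W_i$ depends only on $\alpha$ and earlier signs, $\mathbb Q_\alpha(Y):=\exp(-\sum_i\mathrm{loss}_i(W_i))$ is a probability distribution on $\{\pm1\}^N$. By (7),

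$$
\mathbb P(Y\mid U)\le e^{\mathcal R}\,\mathbb Q_{\alpha(U,Y)}(Y).\tag{8}
$$

**Counting.** If the algorithm succeeds, Lemma 2 shows that the true advice has at least $T/4$ entries that are not blank. For fixed $(\alpha,Y)$, these entries determine the corresponding codewords. Hence at most $|\mathcal C|^{3T/4}$ values of $U$ lead to success with true advice $\alpha$. Summing (8) yields

$$
\begin{aligned}
\mathbb P(\text{success})
&\le|\mathcal C|^{-T}\sum_\alpha\sum_Y|\mathcal C|^{3T/4}e^{\mathcal R}\,\mathbb Q_\alpha(Y)\\
&\le\exp\Big(3\kappa\sqrt{N/T}+T\log\big(\Lambda_0(N+2)\big)-\frac{c_1T^3}4\Big).
\end{aligned}
$$

Take $c_2:=(c_1/48)^2$. For $N\le c_2T^7/B^2$, the first term in the exponent is at most $c_1T^3/16$. The second is at most $T(\log(3\Lambda_0)+7\log T+2\log(1/B))$, which is also at most $c_1T^3/16$ when $C_2$ is large. The probability is then at most $e^{-c_1T^3/8}\le1/4$. ∎

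### A.4 Proof of Lemma 4

Let $\mathcal Z:=\{*\}\cup\{\pm1\}^T$, with $g_*:=1$ and $g_z(\theta):=\sum_jz_j\chi_j(t)$. The law $\mathbb P_U$ is a mixture of three types, and $x$ records the type.

**Type 1, with probability $1/4$.** Draw $j\in[T]$ uniformly. Set $x=(1,j)$, $f_x=e(v_j)$, $z=*$ and $w=1$. The conditional mean of $wf_xg_z$ is $\frac1T\sum_je(v_j)$.

**Type 2, with probability $1/4$.** Draw $j\in[T]$ and $I\subseteq[m]$ uniformly, and write $u^I:=\prod_{k\in I}u_k$. Set

$$
x=(2,j,I),\qquad f_x=\sum_{u\in\mathcal C}u^IR_{j,u},\qquad z=*,\qquad w=(u_j)^I.
$$

Since $\mathbb E_I[u^I(u')^I]=\mathbf 1\{u=u'\}$, the conditional mean is $\frac1T\sum_jR_{j,u_j}$.

**Type 3, with probability $1/2$.** Draw independent uniform vectors $\xi_1,\ldots,\xi_T\in\{\pm1\}^m$. Set

$$
x=(3,\xi_1,\ldots,\xi_T),\qquad f_x=\sum_j\chi_j(t)p_{\xi_j}(v_j),\qquad z_j=\operatorname{sign}\langle\xi_j,u_j\rangle.
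$$

Because $m$ is odd, $z$ is uniform on $\{\pm1\}^T$ for every $U$.

By symmetry, $\mathbb E[z_j\xi_j]=\varrho u_j$, where $\varrho:=\mathbb E|X|/m$ and $X$ is a sum of $m$ independent signs. Hölder's inequality, with $\mathbb EX^2=m$ and $\mathbb EX^4\le3m^2$, gives $\mathbb E|X|\ge\sqrt{m/3}$. Thus $\varrho\ge1/(2T)$.

Let $w$ be an independent sign with mean $1/(2T\varrho)\le1$. In $\mathbb E[wf_xg_z]$, terms involving two different blocks have mean zero. The conditional mean is therefore $\frac1{2T}\sum_j\chi_j^2p_{u_j}(v_j)$.

Averaging over the three types gives $H_U/4$. Neither marginal depends on $U$, and we take $\mathcal X$ to be the support of $x$.

It remains to bound the $C^2$ norms. Those of $e$, $p_u$ and $q_u$ are at most $4$. Those of $\chi_j$ and $\omega_j$ are bounded by absolute constants. By the product and chain rules, so are those of the $R_{j,u}$. At any point, at most $\Lambda_0$ summands contribute to a type 2 function and its derivatives. At most two contribute to a type 3 function or to $g_z$. This gives an absolute bound $\Lambda$. ∎

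### A.5 Proof of Lemma 5

**Construction.** Let $L_0:=4N^2(n+1)^2$, and let $\mathcal N$ be a set of $2|\mathcal Z|L_0$ labels. A *labelling* assigns to each label a content $(z,b)\in\mathcal Z\times\{\pm1\}$, using each content exactly $L_0$ times. We call $b$ the sign of the label.

The actions are $\pm1$. The states form layers $0,\ldots,2n+3$, and each move goes to the next layer unless stated otherwise. Every label is drawn uniformly among those with the stated property.

| Layer | States | Transition |
|---|---|---|
| $0$ | one state $o$ | Stay with probability $1-\zeta$. Otherwise draw $x$ from its marginal. |
| $1$ | $\mathcal X$ | After action $a$, draw $(z,w)\sim\mathbb P_U(\cdot\mid x)$. Move to a label with content $(z,wa)$. |
| $2,\ldots,n$ | $\mathcal N$ | Move to a label with the same content. |
| $n+1$ | $\mathcal N$ | From content $(z,b)$, move to $(z,\iota)$, where the label $\iota$ has sign $b$. |
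| $n+2$ | $\mathcal Z\times\mathcal N$ | From sign $b$ and action $a'$, move to a label with sign $ba'$. |
| $n+3,\ldots,2n+1$ | $\mathcal N$ | Move to a label with the same sign. |
| $2n+2$ | $\mathcal N$ | From sign $b$, move to $Y\in\{\pm1\}$ with mean $Bb$. |
| $2n+3$ | $\{\pm1\}$ | Return to $o$. |

For $n=1$, the two rows with ranges are empty. The reward is $Y$ on entering the last layer and zero otherwise. The initial distribution is the marginal of $x$ on layer $1$.

In layers $1$ and $n+2$, the policy is

$$
\pi_\theta(a\mid x)=\frac12\Big(1+\frac{af_x(\theta)}{4\Lambda}\Big),\qquad
\pi_\theta(a'\mid z,\iota)=\frac12\Big(1+\frac{a'g_z(\theta)}{4\Lambda}\Big).
$$

It is uniform elsewhere. The feature is $\phi\equiv1$. Only $P$ depends on $U$ and the labelling.

Call one passage through layers $1,\ldots,2n+3$ an *episode*. The layer process is a Markov chain that does not depend on $\theta$, $U$ or the labelling. Given this process, episodes under a fixed policy are i.i.d. Under either $\mu_\theta$ or $d_\theta$, a state conditioned to lie in layer $i\ge1$ is therefore distributed as the $i$th state of a fresh episode. The stationary weight of each such layer is $\zeta/(1+(2n+3)\zeta)\le\zeta$.

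**Proof of (b).** By Lemma 4, the reward of an episode has mean

$$
\mathbb EY=B\,\mathbb E[waa']=\frac{B}{16\Lambda^2}\,\mathbb E_U[wf_xg_z]=\kappa H_U(\theta).\tag{9}
$$

Thus $F=\lambda\kappa H_U$, where $\lambda:=\sum_k\gamma^k\,\mathbb P(s_k\text{ lies in layer }2n+2)\ge\gamma^{2n+1}$.

**Proof of (a).** The scores have norm at most $1/3$, and their Jacobians have norm at most $1/3+1/9$. This gives Assumption 1. We check Assumption 2 item by item.

1. Since $\phi\equiv1$, we have $A_\theta=-(1-\gamma)$.
2. Every state is reachable from $o$ and leads back to $o$, which has a self-loop. From any state, the chain is at $o$ after $2n+3$ steps with probability at least $2^{-(2n+3)}$. Doeblin's condition gives geometric mixing with constants depending only on $n$.
3. Each $\mu_\theta(s)$ is an average of expressions $\sum_{a,a'}c_{a,a'}\pi_\theta(a|x)\pi_\theta(a'|z)$, with coefficients $c_{a,a'}\in[0,1]$ that do not depend on $\theta$. Its gradient has norm at most $1/2$, and its Hessian has norm at most $5/8$.
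4. The critic solution $y^*(\theta)$ equals $\mathbb EY/(1-\gamma)$ times the stationary weight of layer $2n+2$. By (9), the $C^2$ norm of $\mathbb EY$ is at most $B/4$.

The expected reward at any state has absolute value at most $B$. Hence $|V_\theta|\le B/(1-\gamma)$ and $|y^*|\le\zeta B/(1-\gamma)$, which gives the bound on $\epsilon_\infty$.

The Bellman equation at $o$ gives $|V_\theta(o)|\le\zeta/(1-\gamma)^2$. All other states together have stationary mass at most $(2n+3)\zeta$. Therefore

$$
\epsilon_{\rm app}^2\le\frac{4\zeta^2}{(1-\gamma)^4}+\frac{4(2n+3)\zeta}{(1-\gamma)^2},
$$

which tends to zero with $\zeta$.

**Proof of (c).** A segment can be generated in three steps:

1. Draw its sequence of layers.
2. For each episode that it meets, draw $(x,z,w,a,a',Y)$, the remaining uniform actions, and the contents of the labels. Where only a sign is prescribed, the first component of the content is uniform on $\mathcal Z$.
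3. Draw each displayed label uniformly among those with its content.

Only step 3 uses the labelling. At most $k_0:=N(n+1)$ labels are displayed in total.

Condition on everything generated so far, and suppose that the displayed labels are distinct. The labelling is then uniform among those that agree with the contents of these labels. The next label is a repeat with probability at most $k_0/L_0$. Otherwise, by symmetry, it is uniform among the unseen labels.

We may thus replace step 3 by uniform sampling without replacement from $\mathcal N$, independently of all contents. The total variation error is at most $k_0^2/L_0=1/4$.

After this replacement, only three kinds of observation can be informative: $(x,a)$ in layer $1$, $(z,a')$ in layer $n+2$, and $Y$ in layer $2n+3$. Within an episode, these layers are at least $n+1$ steps apart. A segment therefore sees at most one of them per episode, and observations from different episodes are independent.

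Given $\theta$, the laws of $(x,a)$ and of $(z,a')$ are known, by Lemma 4. A segment contains at most one $Y$, and by (9) one sign query supplies it. ∎

### A.6 Proof of Theorem 1

Let $\kappa:=B/(64\Lambda^2)$, and let $T$ be the largest odd integer not exceeding $\gamma^{2n+1}\kappa/(200\sqrt\epsilon)$. If $c$ is small enough, the condition on $\epsilon$ ensures that Lemmas 1 and 3 apply and that $T$ is at least half of this quantity. After decreasing $c$ again, the budget (2) is at most $N:=\lfloor c_2T^7/B^2\rfloor$.

Apply Lemma 5 with this $N$ and $\zeta=1/2$. The argument below is the same for any $\zeta\in(0,\frac12]$. Draw $U$ and the labelling uniformly. By Lemmas 3 and 5(c), with probability at least $1/2$,

$$
\|\nabla F(\hat\theta)\|=\lambda\kappa\|\nabla H_U(\hat\theta)\|>\frac{\gamma^{2n+1}\kappa}{100T}\ge2\sqrt\epsilon.
$$

The average of $\mathbb E\|\nabla F(\hat\theta)\|^2$ over the family is therefore at least $2\epsilon$. Some member attains at least this average. ∎

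## B Proof for the upper bound

### B.1 Auxiliary lemmas

**Lemma 8 (Mean-square smoothness).** Let $\rho:=\|\theta'-\theta\|$. Write $\nu,Q,\psi$ for the quantities at $\theta$, and use primes for those at $\theta'$. Then

$$
\|\sqrt{\nu'}-\sqrt\nu\|\le\bar Q\rho/\sqrt2,\qquad\|Q'-Q\|_\infty\le\bar Q^2\rho.
$$

Let $\bar\nu:=(\nu+\nu')/2$, and define $X:=(\nu'Q'\psi'-\nu Q\psi)/\bar\nu$ on its support. Then

$$
\mathbb E_{\bar\nu}X=\nabla J(\theta')-\nabla J(\theta),\qquad\mathbb E_{\bar\nu}\|X\|^2\le L^2\rho^2.
$$

In particular, $\nabla J$ is $L$-Lipschitz.

*Proof.* Policies are positive, so the support of $\nu_\theta$ does not depend on $\theta$. Let $k$ be an independent random time with $\mathbb P(k=i)=(1-\gamma)\gamma^i$. Then $(s_k,a_k)\sim\nu_\theta$, and differentiating path probabilities gives

$$
\nabla\log\nu_\theta(s,a)=\mathbb E\Big[\sum_{i\le k}\psi_\theta(s_i,a_i)\ \Big|\ (s_k,a_k)=(s,a)\Big].
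$$

By Jensen's inequality, $\mathbb E_{\nu_\theta}\|\nabla\log\nu_\theta\|^2\le\mathbb E(k+1)^2\le2\bar Q^2$. The derivative of $\sqrt{\nu_\theta}$ in a unit direction thus has squared norm at most $\bar Q^2/2$. Integrating proves the first bound. The same differentiation gives $\|\nabla Q_\theta(s,a)\|\le\sum_ii\gamma^i\le\bar Q^2$, which proves the second.

The mean of $X$ follows from (5). For its second moment, write

$$
X=\frac{\nu'}{\bar\nu}(Q'\psi'-Q\psi)+\frac{\nu'-\nu}{\bar\nu}Q\psi.
$$

The first term has norm at most $2(\bar Q^2+\bar Q)\rho\le4\bar Q^2\rho$. Since $(\sqrt{\nu'}+\sqrt\nu)^2\le4\bar\nu$, the second has $L^2(\bar\nu)$ norm at most $2\bar Q\|\sqrt{\nu'}-\sqrt\nu\|\le\sqrt2\,\bar Q^2\rho$. The sum is at most $L\rho$. ∎

**Lemma 9 (Inexact ascent).** If $\theta_{k+1}=\theta_k+G_k/L$ for arbitrary random vectors $G_k$, then

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2\le\frac{4L}K+\frac1K\sum_{k<K}\mathbb E\|G_k-\nabla J(\theta_k)\|^2.
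$$

*Proof.* Smoothness gives
$$2L\big(J(\theta_{k+1})-J(\theta_k)\big)\ge\|\nabla J(\theta_k)\|^2-\|G_k-\nabla J(\theta_k)\|^2.$$
Sum over $k$ and use $|J|\le1$. ∎

### B.2 Proof of Lemma 6

By construction, $\dim\mathcal W_l\le2^{\ell-l+1}$. Define
$$D_l:=\mathbb E_{\xi\sim N(0,\Pi_l)}\nabla J(\theta+\sigma\xi)-\nabla J(\theta).$$
Gaussian integration by parts gives $\mathbb E[r_l\xi_l/\sigma\mid\mathcal W]=\Pi_l(\nabla J(\theta)+D_l)$. Hence

$$
\Delta=-(I-\Pi_0)\nabla J(\theta)+\sum_{l=0}^\ell(\Pi_l-\Pi_{l+1})D_l.
$$

The summands are mutually orthogonal, so we bound them separately.

*The first term.* Consider the average of $Q_\theta\psi_\theta$ over the samples that define $\mathcal W_0$. It lies in $\mathcal W_0$ and estimates $\nabla J(\theta)$ with mean squared error at most $\bar Q^22^{-\ell}$. Thus $\mathbb E\|(I-\Pi_0)\nabla J(\theta)\|^2\le\bar Q^2\epsilon$.

*Levels $l<\ell$.* Condition on $\mathcal W_l$. Let $\bar X$ be the average of the vectors $X$ from Lemma 8 over the draws that define $\mathcal W_{l+1}$. Then $\mathbb E\bar X=D_l$ and

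$$
\mathbb E\|\bar X-D_l\|^2\le\frac{L^2\sigma^2\dim\mathcal W_l}{2^{\ell-l-1}}\le4L^2\sigma^2.
$$

Each $X$ is a linear combination of the two scores whose projections were recorded. Therefore $\Pi_l\bar X\in\mathcal W_{l+1}$, which means $(\Pi_l-\Pi_{l+1})\bar X=0$. It follows that $\mathbb E\|(\Pi_l-\Pi_{l+1})D_l\|^2\le4L^2\sigma^2$.

*Level $\ell$.* Smoothness and $\dim\mathcal W_\ell\le2$ give $\|D_\ell\|^2\le2L^2\sigma^2$.

Adding these bounds and using $(\ell+1)\sigma^2=\epsilon$ gives $\mathbb E\|\Delta\|^2\le(\bar Q^2+4L^2)\epsilon$.

For the second claim, the terms of (6) are independent given $\mathcal W$, and $|r_l|\le1$. Thus

$$
\operatorname{Var}\big(\langle y,\widehat\nabla\rangle\mid\mathcal W\big)\le\sigma^{-2}\sum_l\|(\Pi_l-\Pi_{l+1})y\|^2\le\sigma^{-2}.
$$

The conditional mean of $\widehat\nabla$ is a sum of $\ell+1$ orthogonal vectors, each of norm at most $\bar Q$. Its squared norm is at most $(\ell+1)\bar Q^2\le\bar Q^2/\sigma^2$. The claim follows. ∎

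### B.3 Proof of Lemma 7

Define the potential $\Phi(\theta,\widehat Q):=\mathbb E_{\nu_\theta}(Q_\theta-\widehat Q)^2$, and let $\Phi_{k,i}:=\Phi(\theta_k,\widehat Q_{k,i})$. Since $|Q_\theta|\le\bar Q$, clipping cannot increase it. Expanding the square gives

$$
\Phi_{k,i+1}\le\Phi_{k,i}-2\beta\langle b_{k,i},\widehat\nabla-h_{k,i}\rangle+\beta^2\,\mathbb E_{\nu_{\theta_k}}\langle\psi_{\theta_k},\widehat\nabla-h_{k,i}\rangle^2.
$$

Condition on the past, including the subspaces at $\theta_k$, and let $\Delta_k$ be their bias. By (5), the conditional mean of $\widehat\nabla-h_{k,i}$ is $b_{k,i}+\Delta_k$. By Lemma 6 and $\|h_{k,i}\|\le\bar Q$, the last term has conditional mean at most $6\bar Q^2\beta^2/\sigma^2=6\bar Q^2\beta\epsilon$.

Using $-2\langle b,b+\Delta\rangle\le-\|b\|^2+\|\Delta\|^2$ and the bias bound of Lemma 6, we obtain

$$
\mathbb E\Phi_{k,i+1}\le\mathbb E\Phi_{k,i}-\beta\,\mathbb E\|b_{k,i}\|^2+C\beta\epsilon.\tag{10}
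$$

An actor step changes the potential by at most

$$
|\Phi_{k+1,0}-\Phi_{k,M}|\le4\bar Q^2\|\nu_{\theta_{k+1}}-\nu_{\theta_k}\|_1+4\bar Q\|Q_{\theta_{k+1}}-Q_{\theta_k}\|_\infty\le C\|G_k\|.
$$

The last step uses Lemma 8 and $\|\nu'-\nu\|_1\le2\|\sqrt{\nu'}-\sqrt\nu\|$. Telescoping (10) with $\Phi_{0,0}\le\bar Q^2$ gives

$$
\beta\sum_{k,i}\mathbb E\|b_{k,i}\|^2\le\bar Q^2+C\sum_k\mathbb E\|G_k\|+C\beta\epsilon KM.
$$

Divide by $\beta KM$, and use $\beta M\ge\epsilon^{-1/2}$ and $K\ge1/\epsilon$. ∎

### B.4 Proof of Theorem 2

Let
$$\mathcal E:=\frac1K\sum_k\mathbb E\|G_k-\nabla J(\theta_k)\|^2,\qquad \mathcal G:=\frac1K\sum_k\mathbb E\|\nabla J(\theta_k)\|^2.$$

The conditional mean of $h_{k,i}$ is $\nabla J(\theta_k)-b_{k,i}$. Its centered part is a martingale difference with second moment at most $\bar Q^2$. Lemma 7 and $M\ge1/\epsilon$ therefore give

$$
\mathcal E\le\frac{2\bar Q^2}M+\frac2{KM}\sum_{k,i}\mathbb E\|b_{k,i}\|^2\le C\epsilon+C\sqrt\epsilon\,\big(\sqrt{\mathcal G}+\sqrt{\mathcal E}\big).
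$$

Lemma 9 gives $\mathcal G\le4L\epsilon+\mathcal E$. Substituting, we get $\mathcal E\le C\epsilon+C\sqrt{\epsilon\mathcal E}$. Hence $\mathcal E\le C\epsilon$, and

$$
\mathbb E\|\nabla F(\hat\theta)\|^2=\bar Q^2\mathcal G\le C\epsilon.
$$

Finally, $M=\lceil(\ell+1)\epsilon^{-5/2}\rceil$. The number of transitions is at most

$$
K\big(4/\epsilon+M(\ell+2)\big)=O\big(\epsilon^{-7/2}\log^2(1/\epsilon)\big).\qquad∎
$$

## C Proof for the applications

### C.1 Reduction from Theorem 1 to Proposition 1

Take $n=1$ and $N:=\lceil(2C/\epsilon)^2\rceil$, so that $CN^{-1/2}\le\epsilon/2$.

**(a)** Set $\epsilon:=c'B^{10/3}$. The budget (2) then equals $c\gamma^{21}(c')^{-3/2}\epsilon^{-2}$, which exceeds $N$ if the constant $c'$ is small. Now let $B\to0$. The condition on $\epsilon$ in Theorem 1 eventually holds. Since $p>10/3$, we also eventually have $C\epsilon_\infty^{\,p}\le\epsilon/2$. The proposed guarantee then contradicts Theorem 1.

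**(b)** Set $B=1$, and fix $\epsilon$ so small that Theorem 1 applies and (2) exceeds $N$. The proof of Theorem 1 holds for every $\zeta\in(0,\frac12]$, with the same constants in Assumptions 1 and 2. By Lemma 5(a), we can choose $\zeta$ so that $\varphi(\epsilon_{\rm app})\le\epsilon/2$ throughout the family. This is again a contradiction. ∎

### C.2 Proof of Proposition 2

**(a)** From a segment started at $d_\theta$, form $\psi_\theta(s_0,a_0)\sum_{k<n}\gamma^kr_k$. This vector has norm at most $\bar Q$. By (5), it estimates $\nabla J(\theta)$ with bias at most $\gamma^n\bar Q$.

Choose the least $n$ with $\gamma^{2n}\le\epsilon$. An average of $\lceil1/\epsilon\rceil$ such estimates has mean squared error $O(\epsilon)$. Lemma 9 with $K=\lceil1/\epsilon\rceil$, followed by a rescaling of $\epsilon$, proves sufficiency.

For necessity, apply Theorem 1 with $B=1$. If its condition on $\epsilon$ fails, then $\gamma^{4n+2}=O(\epsilon)$. If it holds, a budget of $O(\epsilon^{-2})$ forces $\gamma^{14n+7}=O(\epsilon^{3/2})$. In both cases, $n=\Omega(\log(1/\epsilon))$.

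**(b)** For $n=1$ and $\zeta=1/2$, the trajectory completes an episode every seven steps on average. Change $\theta$ only at $o$. By (9), each episode supplies the unbiased estimate

$$
(1-\gamma)\lambda\,Y\,\big(\psi_\theta(x,a)+\psi_\theta((z,\iota),a')\big)
$$

of $\nabla J(\theta)$, and this estimate has norm at most $1$. Average $\lceil1/\epsilon\rceil$ episodes per step and apply Lemma 9 as in part (a). ∎
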